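# POLYNOMIAL TIME ESTIMATION OF A HIGH DIMENSIONAL COVARIANCE FUNCTION FROM SLOWLY MOVING OBSERVATION POINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A covariance function with absolutely summable Fourier coefficients on a $K$ dimensional domain can be estimated from a sample of size polynomial in $K$, but the greedy algorithm that does so takes time exponential in $K$. Whether this cost can be avoided is shown to depend on how the observation points move. Consider independent periodic curves with bounded fourth moments, each observed at two points. Suppose the points follow a Gaussian random walk with known nonsingular step covariance and step size at most $\sigma$. An estimator is constructed whose squared error is within $\epsilon$ of that of the best approximation with frequencies up to $W$ and absolute coefficient sum at most $a$. Its sample size and running time are $\exp\{O(\sigma^2W^2)\}$ times a polynomial in $K$, $a$, $1/\epsilon$ and the reciprocal of the smallest step size. Conversely, under the learning with errors assumption, no polynomial time estimator is uniformly consistent once $\min\{1,\sigma\}W$ grows like a power of $K$. This includes independent uniform points. Under a subexponential version of the assumption, a power of $\ln K$ is enough.

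## 1. INTRODUCTION

The subject of this paper is the computational cost of estimating the covariance function of sparsely observed functional data on a high dimensional domain. There are three contributions: (1) an estimator that needs only polynomial time and a polynomial number of curves when the observation points move slowly from one curve to the next, or are clustered within each curve; (2) a method, on which (1) rests, for locating the large atoms of an arbitrary nonnegative spectral measure from noisy values of its Fourier transform at Gaussian points; (3) a proof that, under standard lattice assumptions, no such estimator exists when the points move fast or are drawn independently.

Sancetta (2015) expands the covariance function in $N$ basis functions per coordinate and bounds the sum of the absolute coefficients. His greedy estimator has squared error of order $\sqrt{K\ln n/n}$ with $n$ curves, so the dimension has little effect on the error. However, each iteration runs through order $N^{2K}$ basis functions. His restriction that $N^K$ be at most a power of $n$ keeps this search polynomial, but it also forces $K=O(\ln n)$. To remove the curse of dimensionality altogether, one has to find the few important frequencies without inspecting all of them.

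The examples in that paper suggest a way. The position of a listed option on the volatility surface is not drawn afresh every morning. It is yesterday's position plus a small change, caused for instance by a move in the spot price. The usual theory assumes independent points and treats such persistence as a complication. Here it is what makes the search possible. The easy and the hard designs below have the same distribution on any given day, and they differ only in their serial dependence.

Work on covariance functions over multidimensional domains has been mainly about statistical rates (e.g., Sarkar and Panaretos, 2022; Wang, Wong, and Zhang, 2022; Terada and Yara, 2026; see also Yan and Yao, 2026). The closest algorithmic results come from learning theory. Large Fourier coefficients can be found in polynomial time when the analyst chooses the evaluation points (Goldreich and Levin, 1989; Kushilevitz and Mansour, 1993). Bshouty, Mossel, O'Donnell, and Servedio (2005) showed that a passively observed random walk on the Boolean cube can replace chosen points for coefficients of logarithmic degree. Their use of products of responses along the walk is also the starting point here. Jackson and Wimmer (2014) reach arbitrary degree on the cube in quasi-polynomial time. To my knowledge, Theorem 1 is the first polynomial time result from a passive random walk that places no restriction on the order of interaction. It concerns Gaussian walks on the torus, and nothing is claimed for the cube.

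Two further ideas are borrowed. The compression of high order moments by successive projections is due to Liu and Li (2022) and was generalized by Diakonikolas and Kane (2024), in both cases for mixtures with a given number of components. Reweighting by products of random linear forms was used by Barak, Kelner, and Steurer (2015). In the present problem there may be infinitely many components, they need not be well separated, and the one sought may carry a small share of the mass. Lemmas 2 and 3 together deal with this. The hardness result adapts the arguments of Bruna, Regev, Song, and Tang (2021), Song, Zadik, and Bruna (2021), and Gupte, Vafa, and Vaikuntanathan (2022) to noiseless Gaussian curves and dependent points.

The rest of this section gives the model. Section 2 describes the estimator, Section 3 states the results, and Section 4 contains the proofs.

### 1.1. The Model and Background Material

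Let $\mathcal T=(\mathbb R/\mathbb Z)^K$, and identify functions on $\mathcal T$ with periodic functions on $\mathbb R^K$. On day $r$ one observes points $S_{r1},S_{r2}$ and values $X_r(S_{r1}),X_r(S_{r2})$. Any further points are ignored. Put
$$Z_r=(S_{r1},S_{r2}),\qquad Y_r=X_r(S_{r1})X_r(S_{r2}).$$
Write $\varphi_\theta(z)=\exp\{2\pi\mathrm i\,\theta'z\}$. The covariance function $C_0(s,t)=\mathbb EX_r(s)X_r(t)$ has the $L_2$ expansion
$$C_0=\sum_{\theta\in\mathbb Z^{2K}}f_\theta\varphi_\theta .$$
The Hilbert–Schmidt norm is $|\cdot|_2$, and $|\cdot|$ is the Euclidean norm of a vector or tensor. Estimators are compared with the class
$$\mathcal L_W(a)=\Big\{\sum_{|\theta|\le W}g_\theta\varphi_\theta:\ \sum_\theta|g_\theta|\le a\Big\}.$$
All frequencies with entries at most $N$ in absolute value are included when $W=N\sqrt{2K}$.

Algorithms may be randomized. Numbers are stored to polynomially many bits, and the exponentially small rounding errors are suppressed.

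#### 1.1.1. The Conditions.

**Condition 1.** *The $X_r$'s are i.i.d. mean zero continuous random functions on $\mathcal T$, independent of the observation points, and $\sup_s\mathbb EX_1(s)^4\le1$.*

**Condition 2 (moving points).** *$Z_1$ is uniform on $[0,1)^{2K}$. The increments $Z_{r+1}-Z_r$ are i.i.d. $N(0,\Sigma)$, independent of $Z_1$, and are recorded before reduction modulo one. The matrix $\Sigma$ is known and has eigenvalues in $[\sigma_0^2,\sigma^2]$, where $\sigma_0>0$.*

**Condition 3 (clustered points).** *The points are independent across $r$, and $S_{r1}$ is uniform. Independently of $S_{r1}$, a scale $h_r=4^j$ is drawn with probability $6/[\pi^2(j+1)^2]$, $j\ge0$, and then $S_{r2}-S_{r1}\sim N(0,h_r\sigma^2I)$. The scale and the unreduced difference are recorded, and $\sigma$ is known. In this case put $\Sigma=\sigma^2I$ and $\sigma_0=\sigma$.*

The lower bound uses the learning with errors problem. Let $\chi$ be the law of a $N(0,d)$ variable rounded to the nearest integer, and let $q$ be prime. One receives independent pairs $(A,B)$ with $A$ uniform on $\mathbb Z_q^d$. Either $B$ is uniform on $\mathbb Z_q$ and independent of $A$, or $B=v'A+E$ modulo $q$. In the second case $v\sim\chi^d$ is drawn once, and $E\sim\chi$ is drawn anew for each pair. An algorithm *solves* the problem if its acceptance probabilities in the two cases differ by at least $1/2$ for all large $d$.

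**Condition 4.** *(a) For every fixed $b\ge2$, with $q$ the least prime above $d^b$, the problem cannot be solved in time polynomial in $d$.*

*(b) For some $\rho\in(0,1)$, with $q$ the least prime above $2^{d^\rho}$, the problem cannot be solved in time $2^{d^\rho}$.*

#### 1.1.2. Discussion of the Conditions.

The bound in Condition 1 only fixes the scale. Neither smoothness nor summability of $C_0$ is assumed. Serially dependent curves are covered in Section 3.1.

Conditions 2 and 3 are alternatives. Sancetta (2015, Condition 3) requires the points to be independent both across days and within a day, and each alternative drops one of these requirements. Under Condition 2 the two points on any given day are independent and uniform on $\mathcal T$. Both designs are idealized: the domain is periodic, the displacements are Gaussian, and there is no deterministic trend. In neither does the analyst select the points.

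Condition 4 is a computational conjecture, and it is used only in Theorem 2. Part (a) holds unless quantum algorithms can, in polynomial time, approximate the length of the shortest vector of every lattice within some polynomial factor (Regev, 2009; for the short secret $v$, Applebaum, Cash, Peikert, and Sahai, 2009). Part (b) is its usual subexponential strengthening.

## 2. ESTIMATION

The estimator first searches for the important frequencies and then estimates their coefficients by averaging.

### 2.1. Reduction to a Nonnegative Spectrum

Let $(\nu_\theta)_{\theta\in\mathbb Z^p}$ be nonnegative with $\sum_\theta\nu_\theta\le1$. Call $(u,y)$ a *pair at lag $h$* if
$$u\sim N(0,h\Sigma),\qquad \mathbb E[y\mid u]=\sum_\theta\nu_\theta\varphi_\theta(u),\qquad \mathbb E[y^2\mid u]\le1. \tag{1}$$

Both designs supply such pairs.

- Under Condition 2, take $u=Z_{r+h}-Z_r$ and $y=Y_rY_{r+h}$. Then $p=2K$ and $\nu_\theta=|f_\theta|^2$. Successive pairs are separated by enough days for the walk to forget its position.
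- Under Condition 3, wait for a day with $h_r=h$, and take $u=S_{r2}-S_{r1}$ and $y=Y_r$. Then $p=K$ and $\nu_\omega=f_{(\omega,-\omega)}$, which is nonnegative because $C_0$ is a covariance function.

Given $\tau\in(0,1/2]$, the search has to find every element of
$$H=\{\theta\in\mathbb Z^p:\ |\theta|\le W,\ \nu_\theta\ge\tau\}.$$

### 2.2. The Search

Let $c_0,c_1$ be large absolute constants and $\delta\in(0,1)$ the permitted failure probability. Define
$$R^2=\max\{4\pi^2\sigma^2W^2,\ c_0\ln(2/\tau)\},\qquad P=p\,e^{R^2}(1+\sigma_0^{-1})/\delta,\qquad \lambda=\tau e^{-R^2/200}.$$
Every average in the search uses $n_0=\lceil P^{c_1}\rceil$ new pairs.

Distances at lag $h$ are measured by $\|\theta\|_h=2\pi\sqrt h\,|\Sigma^{1/2}\theta|$. For a centre $c\in\mathbb R^p$, put $x_\theta=2\pi\sqrt h\,\Sigma^{1/2}(\theta-c)$, so that $|x_\theta|=\|\theta-c\|_h$. From a pair $(u,y)$ and an independent $\gamma_1\sim N(0,I)$, form
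$$\gamma=h^{-1/2}\Sigma^{-1/2}u,\qquad z=\gamma_1-\mathrm i\gamma,\qquad y_c=y\,\overline{\varphi_c(u)}.$$
By Lemma 1 below, averages of $y_c$ times a polynomial in $z$ estimate moments of the $x_\theta$'s, with distant frequencies damped.

Start with $h=1$ and the list of centres $\mathcal C=\{0\}$. While $\pi\sigma_0\sqrt h\le R$, carry out the following three steps.

**Step 1 (compression).** For each $c\in\mathcal C$ and each integer $k\in[R^2/400,R^2/2]$, build multilinear maps $F_1,\dots,F_k$ as follows. Set $F_0=1$ and abbreviate $F_j(x,\dots,x)$ to $F_j(x)$. For $j=1,\dots,k$, put
$$\psi_j(x)=F_{j-1}(x)\otimes x,\qquad B_j=(2j/e)^j,\qquad \eta_j=\frac{\tau e^{j-k-1}}{3k}.$$
Let $\hat M_j$ be the real part of the average of $y_c\,\psi_j(z)\psi_j(z)'/B_j$, where the prime denotes transposition without conjugation. Let the rows of $A_j$ be orthonormal eigenvectors of $\hat M_j$ spanning the eigenspaces with eigenvalue at least $\eta_j$. Set
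$$F_j(g_1,\dots,g_j)=A_j\big(F_{j-1}(g_1,\dots,g_{j-1})\otimes g_j\big).$$
If $A_j$ has no rows, or more than $2/\eta_j$ rows, skip this $k$.

**Step 2 (contraction).** Each element of $\mathcal C$ is a candidate. For each $(c,k)$, each coordinate of $F_k$ and each position $\ell\le k$, repeat the following $\lceil P^6\rceil$ times. Insert independent $N(0,I)$ vectors in every argument except the $\ell^{th}$. What remains is a linear form $g\mapsto v'g$. If $v\ne0$, add the two candidates
$$c\pm\frac{\sqrt{2k}}{2\pi\sqrt h}\,\Sigma^{-1/2}\frac v{|v|}. \tag{2}$$

**Step 3 (pruning).** Retain a candidate $c$ if the real part of the average of $y_c$ is at least $3\lambda/4$. Replace $\mathcal C$ by a maximal subset of the retained candidates whose mutual $\|\cdot\|_h$ distances exceed $2R/5$. If this subset has more than $4/\lambda$ elements, stop and return the empty list. Otherwise replace $h$ by $4h$.

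When the loop ends, round each centre to the nearest integer vector and return the resulting list.

Moments of degree about $\ln(1/\tau)$ are needed to single out an atom of mass $\tau$. Writing them down would take order $p^{\ln(1/\tau)}$ numbers. Step 1 stores only polynomially many, and Step 2 reads a direction from this compressed form.

### 2.3. The Estimator

Given $a$ and a target accuracy $\epsilon$, run the search with $\tau=(\epsilon/4a)^2$ and failure probability $\delta/4$. Form a set $\Omega\subset\mathbb Z^K$ from its output. Under Condition 2, include both halves of every returned vector. Under Condition 3, include the returned vectors themselves. In both cases also include their negatives.

For $\theta\in\Omega\times\Omega$, let $\hat f_\theta$ be the average of $Y_r\overline{\varphi_\theta(Z_r)}$ over $\lceil8|\Omega|^2/(\epsilon\delta)\rceil$ further days. These days are well separated under Condition 2, and have a large scale under Condition 3; Section 4.3 gives the details. Take the real symmetric part of
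$$\tilde C=\sum_{\theta\in\Omega\times\Omega}\hat f_\theta\varphi_\theta$$
and set its negative eigenvalues to zero. The result is the estimator $\hat C$.

## 3. CONSISTENCY AND COMPUTATIONAL COST

**THEOREM 1.** *Suppose that Condition 1 holds, together with Condition 2 or Condition 3. There is an absolute constant $c_*$ with the following property. For any $a,W\ge1$ and $\epsilon,\delta\in(0,1)$, the estimator $\hat C$ uses at most*
$$Q=\left[\frac{2Ka(1+\sigma_0^{-1})}{\epsilon\delta}\right]^{c_*}\exp\{c_*\sigma^2W^2\}$$
*curves and at most $Q$ operations. It is a nonnegative definite trigonometric polynomial, and with probability at least $1-\delta$,*
$$|\hat C-C_0|_2^2\le\epsilon+\inf_{C\in\mathcal L_W(a)}|C-C_0|_2^2. \tag{3}$$

The bandwidth enters only through $\sigma W$, the typical change of phase in one step. Suppose that $a$ and $1/\sigma_0$ are polynomial in $K$ and that $\sigma W=O(\sqrt{\ln K})$. Then $Q$ is polynomial in $K$, $1/\epsilon$ and $1/\delta$. For example, with $\Sigma=I/(N^2K)$ the whole box of frequencies with entries up to $N$ is handled in time polynomial in $K$ and $N$, although it has $(2N+1)^{2K}$ elements.

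The constant $c_*$ is very large. Solving for $\epsilon$ gives a rate that is a dimension free power of $n$, but a much smaller power than the $n^{-1/2}$ of exhaustive search. The theorem settles polynomial tractability; it does not provide a practical substitute for the greedy algorithm in low dimensions.

The main ingredient is the next result, which holds for any nonnegative spectrum. It requires no bound on the number of atoms and no separation beyond that of the integer lattice.

**PROPOSITION 1.** *Suppose that $\Sigma$ is known, has eigenvalues in $[\sigma_0^2,\sigma^2]$, and that independent pairs satisfying (1) are available at lags $1,4,16,\dots$. The search uses $P^{O(1)}$ pairs and operations, and lags at most $P^2$. It returns at most $4/\lambda$ vectors, which include all of $H$ with probability at least $1-\delta$.*

For the converse, allow $m\ge2$ points on each curve. The points follow $m$ independent random walks with uniform starting values and $N(0,\sigma^2I)$ steps. The value $\sigma=\infty$ stands for points that are independent and uniform every day.

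**THEOREM 2.** *Let $n$, $m$, $W$ and, if finite, $\sigma$ be efficiently computable functions of $K$ that are bounded by a polynomial. Suppose that either*

*(a) Condition 4(a) holds and $\min\{1,\sigma\}W\ge K^{b_0}$ for some fixed $b_0>0$; or*

*(b) Condition 4(b) holds and $\min\{1,\sigma\}W\ge(\ln K)^{5/\rho}$.*

*Then no estimator that can be computed and evaluated in time polynomial in $K$ satisfies*
$$\Pr\big(|\hat C-C_0|_2^2\le1/128\big)\ge2/3 \tag{4}$$
*for all large $K$ and all Gaussian curves obeying Condition 1 whose covariance function is in $\mathcal L_W(1)$ and depends only on $s-t$.*

The obstacle is not a lack of information. With independent uniform points, medians of block averages estimate all coefficients with $|\theta|\le W$ to within $t$ from $O(t^{-2}K\ln(3W/\delta))$ curves. Exhaustive search then attains (3) with a polynomial sample.

Thus, for $\Sigma=\sigma^2I$, $\sigma\le1$, and $W$ and $1/\sigma$ polynomial in $K$, the problem is tractable when $\sigma W=O(\sqrt{\ln K})$. Under Condition 4(b) it is intractable when $\sigma W$ exceeds a fixed power of $\ln K$. The critical power is not determined here.

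### 3.1. Application: Principal Components of Dependent Curves

**COROLLARY 1.** *Suppose that Conditions 1 and 2 hold, except that $(X_r)$ is only strictly stationary, with beta mixing coefficients $\beta(\cdot)$. Apply the estimator to every $h_0^{th}$ day. Let $Q_0$ be the value of $Q$ with $\sigma\sqrt{h_0}$ and $\sigma_0\sqrt{h_0}$ in place of $\sigma$ and $\sigma_0$. Then $h_0Q_0$ days and $Q_0$ operations give (3) with probability at least $1-\delta-Q_0\beta(h_0)$.*

For instance, let $\Sigma=\sigma^2I$, $\sigma W\le1$ and $h_0=\lfloor(\sigma W)^{-2}\rfloor$. Then $Q_0$ is bounded by a polynomial in $K,W,a,1/\epsilon,1/\delta$ that does not involve $\sigma$. Any polynomial mixing rate therefore suffices when the step size is a sufficiently small inverse polynomial.

The eigenvalues and eigenfunctions of $\hat C$ come from a matrix of order $|\Omega|$, so they are also computed in polynomial time. Each eigenvalue has error at most $|\hat C-C_0|_2$. Up to sign, the eigenfunction of a simple eigenvalue has error at most $2\sqrt2\,|\hat C-C_0|_2$ divided by the eigenvalue gap (Bosq, 2000, Lems. 4.2 and 4.3).

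## 4. PROOFS

### 4.1. Three Lemmas

**LEMMA 1.** *Let $G(x)=\langle\xi,x^{\otimes l}\rangle$, where $l\ge0$ and $\xi$ is a real tensor with $|\xi|\le1$. Then*
$$\mathbb E\,y_cG(z)=\sum_\theta\nu_\theta e^{-|x_\theta|^2/2}G(x_\theta),\qquad \mathbb E|y_cG(z)|^2\le2^l\,l!.$$

**Proof.** The vector $\gamma$ is standard normal, and (1) gives $\mathbb E[y_c\mid\gamma]=\sum_\theta\nu_\theta e^{\mathrm ix_\theta'\gamma}$. For real vectors $x$ and $t$,
$$\mathbb E\,e^{\mathrm ix'\gamma}e^{t'z}=e^{|t|^2/2}e^{-|x-t|^2/2}=e^{-|x|^2/2}e^{t'x}.$$
Comparing coefficients in $t$ gives $\mathbb E\,e^{\mathrm ix'\gamma}G(z)=e^{-|x|^2/2}G(x)$. Summing over $\theta$ proves the first claim.

For the second, symmetrize $\xi$, which does not increase its norm. Then $G(x)=\sum_\alpha(l!/\alpha!)\xi_\alpha x^\alpha$ over multi-indices of order $l$. The monomials $z^\alpha$ are orthogonal, with $\mathbb E|z^\alpha|^2=2^l\alpha!$. Hence
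$$\mathbb E|G(z)|^2=2^l\,l!\sum_\alpha(l!/\alpha!)\xi_\alpha^2\le2^l\,l!.$$
Finally, $\mathbb E[|y_c|^2\mid z]\le1$. ∎

Since each $A_j$ has orthonormal rows, induction shows that the coordinates of $\psi_j$ are given by orthonormal tensors of order $j$, and so are those of $F_j$. In particular, $|\psi_j(x)|\le|x|^j$. Conditionally on $A_1,\dots,A_{j-1}$, Lemma 1 shows that $\hat M_j$ is unbiased for
$$M_j=B_j^{-1}\sum_\theta\nu_\theta e^{-|x_\theta|^2/2}\psi_j(x_\theta)\psi_j(x_\theta)'.$$
Each entry of $\hat M_j$ has variance at most
$$\frac{4^j(2j)!}{n_0B_j^2}\le\frac{(4e^2)^j}{n_0}\le\frac{30^j}{n_0}. \tag{5}$$
The matrix $M_j$ is nonnegative definite. Its trace is at most one, because $B_j=\max_{t\ge0}t^je^{-t/2}$.

The next lemma shows that compression keeps the direction of a large atom, whatever the rest of the spectrum may be.

**LEMMA 2.** *Suppose that $\nu_\theta\ge\tau$ and $2k\le|x_\theta|^2<2k+2$, and put $b=x_\theta/|x_\theta|$. If $\hat M_j-M_j$ has operator norm at most $\eta_j/2$ at each stage $j$, then $k$ is not skipped. Moreover, some coordinate of $F_k$ is a unit tensor $\xi$ with*
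$$\langle\xi,b^{\otimes k}\rangle^2\ge\frac{\tau}{33k}.$$

**Proof.** By Weyl's inequality, each retained eigenvalue of $\hat M_j$ corresponds to an eigenvalue of $M_j$ of size at least $\eta_j/2$. As $M_j$ has trace at most one, $A_j$ has at most $2/\eta_j$ rows.

Because $2j\le|x_\theta|^2<2k+2$,
$$\frac{|x_\theta|^{2j}e^{-|x_\theta|^2/2}}{B_j}=\Big(\frac{|x_\theta|^2}{2j}\Big)^je^{j-|x_\theta|^2/2}\ge e^{j-k-1}.$$
All terms in $M_j$ are nonnegative definite. Keeping only the term for $\theta$ gives
$$M_j\succeq3k\eta_j\,\psi_j(b)\psi_j(b)'.$$
Let $\Pi=I-A_j'A_j$ be the projection on the discarded eigenvectors. Then $\Pi M_j\Pi\preceq(3\eta_j/2)I$, so that $|\Pi\psi_j(b)|^2\le1/(2k)$. Consequently,
$$|F_j(b)|^2=|\psi_j(b)|^2-|\Pi\psi_j(b)|^2\ge|F_{j-1}(b)|^2-\frac1{2k}.$$
Thus $|F_j(b)|^2\ge1/2$ for all $j\le k$, and no $A_j$ is empty. The map $F_k$ has at most $2/\eta_k=6ek/\tau$ coordinates. One of them therefore has square at least $\tau/(12ek)\ge\tau/(33k)$ at $b$. ∎

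The tensor in Lemma 2 need not be symmetric, and its overlap with $b^{\otimes k}$ may be small. Nevertheless, $b$ can be recovered from it.

**LEMMA 3.** *Let $\xi\in(\mathbb R^p)^{\otimes k}$ and $b\in\mathbb R^p$ have unit norm, with $\langle\xi,b^{\otimes k}\rangle^2\ge1/D$. Let $\kappa\in(0,1]$ satisfy $3^{\kappa^2k/4}\ge6D/\kappa^2$. Denote by $v_\ell$ the vector obtained by contracting $\xi$ with independent standard normal vectors $g_j$ in all positions $j\ne\ell$. Then, for some $\ell$,*
$$\Pr\big(|v_\ell-(b'v_\ell)b|<\kappa|b'v_\ell|\big)\ge10^{-4k}.$$

**Proof.** For $J\subseteq\{1,\dots,k\}$, let $\xi_J$ result from applying $bb'$ to $\xi$ in the positions in $J$, and $I-bb'$ in the other positions. These tensors are orthogonal, and $\sum_J|\xi_J|^2=1$. Define
$$w_\ell=\prod_{j\ne\ell}(b'g_j)^2,\qquad \Delta_\ell=\kappa^2(b'v_\ell)^2-|v_\ell-(b'v_\ell)b|^2 .$$
The matrix $\mathbb E(b'g_j)^2g_jg_j'=I+2bb'$ has eigenvalue 3 on $b$ and eigenvalue 1 on its orthogonal complement. Therefore
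$$\mathbb Ew_\ell(b'v_\ell)^2=\sum_{J\ni\ell}3^{|J|-1}|\xi_J|^2,\qquad \mathbb Ew_\ell|v_\ell-(b'v_\ell)b|^2=\sum_{J\not\ni\ell}3^{|J|}|\xi_J|^2 .$$
Summing over $\ell$,
$$\sum_{\ell=1}^k\mathbb Ew_\ell\Delta_\ell=\sum_J3^{|J|}|\xi_J|^2\Big[\frac{\kappa^2|J|}3-(k-|J|)\Big].$$

The set $J=\{1,\dots,k\}$ contributes at least $k3^k\kappa^2/(3D)$. The bracket is nonnegative whenever $k-|J|\le\kappa^2k/4$, since then $|J|\ge3k/4$. All remaining sets together contribute at least
$$-k\,3^{k-\kappa^2k/4}\ge-k3^k\kappa^2/(6D).$$
Hence, for some $\ell$,
$$\mathbb Ew_\ell\Delta_\ell\ge3^k\kappa^2/(6D)\ge3^{k-\kappa^2k/4}\ge1 .$$

Now $\mathbb Ew_\ell^4=105^{k-1}$. The variable $b'v_\ell$ is a Gaussian polynomial of degree less than $k$ with second moment at most one. Hypercontractivity gives $\mathbb E(b'v_\ell)^4\le9^k$ (Janson, 1997, Thm. 5.10). Since $\Delta_\ell\le(b'v_\ell)^2$, Hölder's inequality yields
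$$1\le\mathbb E\,w_\ell(b'v_\ell)^2\,1\{\Delta_\ell>0\}\le105^{k/4}\,3^k\Pr(\Delta_\ell>0)^{1/4}.$$
Thus $\Pr(\Delta_\ell>0)\ge8505^{-k}\ge10^{-4k}$. ∎

### 4.2. Proof of Proposition 1

Choose $c_0$ so large that
$$R\ge20,\qquad e^{-3R^2/200}\le\tau/4,\qquad 3^{k/1600}\ge2400\cdot33k/\tau\quad\text{for all }k\ge R^2/400. \tag{6}$$

*Cost.* Inside the loop, $h\le R^2/(\pi\sigma_0)^2\le P^2$, so there are $O(\ln P)$ rounds. Since $k\le R^2/2$ and $1/\tau\le e^{R^2}$, the quantities $1/\lambda$, $1/\eta_j$ and $30^k$ are all $P^{O(1)}$. The caps in Steps 1 and 3 then bound the matrix sizes, the number of candidates and the number of averages by $P^{O(1)}$. These exponents do not depend on $c_1$. The recursion evaluates $F_j$ with $j$ matrix products, and the vector $v$ in Step 2 requires $p$ such evaluations. The total cost is therefore $P^{O(1)}$.

*Accuracy of the averages.* Apply Markov's inequality conditionally on the past, using (5) and the case $l=0$ of Lemma 1. For large $c_1$, the following hold simultaneously with probability at least $1-\delta/2$:

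- every $\hat M_j$ is within $\eta_j/2$ of $M_j$ in Frobenius norm, and hence in operator norm;
- every average in Step 3 is within $\lambda/4$ of $s_h(c)=\sum_\theta\nu_\theta\exp\{-\|\theta-c\|_h^2/2\}$.

*The invariant.* The claim is that, at the start of each round, every $\theta\in H$ has a centre $c\in\mathcal C$ with $\|\theta-c\|_h\le R$. This is true at $h=1$, because $2\pi\sigma W\le R$. Suppose it is true at lag $h$, and fix such $\theta$ and $c$.

If $|x_\theta|\le R/10$, then $c$ itself is a candidate within $R/10$ of $\theta$. Otherwise $k=\lfloor|x_\theta|^2/2\rfloor$ lies in $[R^2/400,R^2/2]$. By Lemma 2 and (6), Lemma 3 applies to a coordinate of $F_k$ with $D=33k/\tau$ and $\kappa=1/20$. Since $10^{4k}\le P^5$, one of the repetitions in Step 2 succeeds, except with conditional probability at most $e^{-P}$.

For a successful repetition, one of $\pm v/|v|$ is within $1/20$ of $b$. The corresponding candidate in (2) has $\|\cdot\|_h$ distance from $\theta$ at most
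$$\big(\sqrt{2k+2}-\sqrt{2k}\big)+\frac{\sqrt{2k}}{20}\le1+\frac R{20}\le\frac R{10}.$$
There are at most $1/\tau$ elements of $H$ and $O(\ln P)$ rounds. The total probability of a failure in Step 2 is therefore at most $\delta/2$.

A candidate within $R/10$ of $\theta\in H$ has $s_h\ge\tau e^{-R^2/200}=\lambda$, so it is retained. By maximality, some selected centre is within $R/10+2R/5=R/2$ of $\theta$. Replacing $h$ by $4h$ doubles all distances, which restores the invariant.

*The list stays short.* Every retained candidate has $s_h\ge\lambda/2$. By (6), frequencies farther than $R/5$ from it contribute at most $e^{-R^2/50}\le\lambda/4$ to $s_h$. The ball of radius $R/5$ around it therefore has $\nu$-mass at least $\lambda/4$. The balls around the selected centres are disjoint, so there are at most $4/\lambda$ of them, and the search does not stop early.

On exit, $\pi\sigma_0\sqrt h>R$. Each $\theta\in H$ is then within Euclidean distance $R/(2\pi\sigma_0\sqrt h)<1/2$ of a centre, and rounding returns $\theta$. ∎

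### 4.3. Proofs of Theorem 1 and Corollary 1

For $t\ge1$, the density of $N(0,t)$ modulo one is $\sum_{j\in\mathbb Z}e^{-2\pi^2tj^2}e^{2\pi\mathrm ijx}$. Its total variation distance from the uniform law is at most $e^{-t}$. Convolution cannot increase this distance, so
$$\mathrm{TV}\big(N(0,V)\bmod1,\ \text{uniform}\big)\le p\,e^{-t}\quad\text{if }V\text{ is }p\times p\text{ and }V\succeq tI. \tag{7}$$

*Pairs under Condition 2.* Given the design, $Y_r$ and $Y_{r+h}$ are independent. They have means $C_0(Z_r)$ and $C_0(Z_{r+h})$, and second moments at most one. If $Z_r$ is uniform modulo one and independent of $u$, then
$$\mathbb E[y\mid u]=\int C_0(z)C_0(z+u)\,dz=\sum_\theta|f_\theta|^2\varphi_\theta(u).$$
Also $\sum_\theta|f_\theta|^2=|C_0|_2^2\le1$. Thus (1) holds.

Let $L_0=P^{O(1)}$ bound the number of pairs plus the number of days used in Section 2.3. Before each of them, wait $\lceil\sigma_0^{-2}\ln(8KL_0/\delta)\rceil$ days. By (7) and successive coupling, outside an event of probability $\delta/4$ the starting positions modulo one can be taken to be independent and uniform.

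*Pairs under Condition 3.* Let $\hat X(\omega)=\int X_1\overline{\varphi_\omega}$, and put $\nu_\omega=\mathbb E|\hat X(\omega)|^2$. Parseval's identity gives $\sum_\omega\nu_\omega\le1$ and
$$\int C_0(s,s+u)\,ds=\sum_\omega\nu_\omega\varphi_\omega(u).$$
So (1) holds again. Moreover, $f_{(\omega_1,\omega_2)}=\mathbb E\hat X(\omega_1)\hat X(\omega_2)$, and therefore
$$|f_{(\omega_1,\omega_2)}|^2\le\nu_{\omega_1}\nu_{\omega_2}\le\min\{\nu_{\omega_1},\nu_{\omega_2}\}. \tag{8}$$

In Section 2.3, use the least scale $h$ with $\sigma^2h\ge\ln(8KL_0/\delta)$. By (7), the corresponding $Z_r$'s can be taken to be uniform outside an event of probability $\delta/4$. Each scale required by the algorithm has probability at least $P^{-O(1)}$. By Markov's inequality, $P^{O(1)}$ days supply all of them except with probability $\delta/4$. If the days run out, return zero.

*The error.* By Proposition 1, and by (8) under Condition 3, with probability at least $1-\delta/4$ the set $\Theta=\Omega\times\Omega$ contains every $\theta$ with $|\theta|\le W$ and $|f_\theta|\ge\sqrt\tau=\epsilon/(4a)$. Let $C=\sum g_\theta\varphi_\theta\in\mathcal L_W(a)$. Since $|f_\theta|^2\le|f_\theta-g_\theta|^2+2|f_\theta||g_\theta|$,
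$$\sum_{\theta\notin\Theta}|f_\theta|^2\le|C-C_0|_2^2+2a\sqrt\tau=|C-C_0|_2^2+\epsilon/2 .$$

Each $\hat f_\theta$ is an average of independent unbiased terms with second moment at most one. Hence $\sum_{\theta\in\Theta}|\hat f_\theta-f_\theta|^2$ has mean at most $\epsilon\delta/8$, and it exceeds $\epsilon/2$ with probability at most $\delta/4$. This proves (3) for $\tilde C$, with total failure probability at most $\delta$.

The passage from $\tilde C$ to $\hat C$ is the projection on the closed convex cone of real symmetric nonnegative definite kernels. The cone contains $C_0$, so the error does not increase. Finally,
$$e^{R^2}\le(2/\tau)^{c_0}\exp\{4\pi^2\sigma^2W^2\},$$
so the total number of days and of operations, which is $P^{O(1)}$, is at most $Q$ for a large absolute $c_*$. ∎

For Corollary 1, the subsampled points satisfy Condition 2 with step covariance $h_0\Sigma$. The joint law of at most $Q_0$ curves spaced $h_0$ days apart is within $Q_0\beta(h_0)$ in total variation of the product of its marginals (Yu, 1994, Lem. 4.1). Apply Theorem 1 under the product law. ∎

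### 4.4. Proof of Theorem 2

Suppose that an estimator satisfies (4). It will be used to solve the learning with errors problem in dimension $d$.

In case (a), assume without loss of generality that $b_0\le1$, and take $K=\lceil d^{3/b_0}\rceil$. Choose $b$ in Condition 4(a) so large that $mn^2d^2/q\to0$. In case (b), take $K=\lceil\exp(d^{\rho/2})\rceil$; the same limit then holds automatically. In both cases, for large $d$,
$$K\ge2d,\qquad \min\{1,\sigma\}W\ge4d^2,\qquad \ln(nm)=o(d).$$
Time polynomial in $K$ is within the time allowed by the relevant part of Condition 4.

*The covariance function.* Suppose first that $B=v'A+E$. With probability tending to one, $v\ne0$, and all entries of $v$ and all errors used below are at most $d$ in absolute value. Let $L=\lceil\sqrt d/\sigma\rceil$, with $L=1$ if $\sigma=\infty$. Let $\omega\in\mathbb Z^K$ be $Lv$ followed by zeros. Define
$$C_0(s,t)=\tfrac14\big[\cos\big(2\pi\omega'(s-t)\big)+G(s-t)\big],\qquad G(u)=\prod_{i=d+1}^{2d}\cos^2(\pi u_i).$$
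As a function of $s-t$, this has nonnegative Fourier coefficients summing to $1/2$. It is therefore the covariance function of a Gaussian trigonometric polynomial with fourth moment $3/4$. Its frequencies have norm at most $\max\{\sqrt2Ld^{3/2},\sqrt{2d}\}\le W$, so $C_0\in\mathcal L_W(1)$.

*Simulating the points.* From a pair $(A,B)$, form $U=(A+V)/q$, where $V$ is uniform on $[0,1)^d$ and $A$ has entries in $\{0,\dots,q-1\}$. Then $U$ is uniform on $[0,1)^d$, and $B/q$ is within $2d^2/q$ of $v'U$ modulo one. Each pair is used once, in one of two ways.

- For a uniform point, take the first $d$ coordinates to be $(U+J)/L$, with $J$ uniform on $\{0,\dots,L-1\}^d$.
- For an increment, draw $x\sim N(0,L^2\sigma^2I_d)$ conditionally on $x=U$ modulo one, and take the first $d$ coordinates to be $x/L$. This requires only one dimensional discrete Gaussian draws, which take polynomial time (Gentry, Peikert, and Vaikuntanathan, 2008). Since $L^2\sigma^2\ge d$, (7) shows that the law of $x/L$ is within $de^{-d}$ of $N(0,\sigma^2I_d)$.

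The other coordinates are generated directly from their true law. In both uses, the inner product of the generated vector with $\omega$ equals $v'U$ modulo one. The simulated design is within $nmde^{-d}=o(1)$ of the required one in total variation. Adding the values $B/q$ along each walk gives numbers $t_{rk}$ within $2nd^2/q$ of $\omega'S_{rk}$ modulo one.

*Simulating the curves.* On day $r$, draw the $m$ observed values from the centred Gaussian law with covariances
$$\tfrac14\big[\cos\big(2\pi(t_{rk}-t_{rl})\big)+G(S_{rk}-S_{rl})\big].$$
For $k\ne l$, the nonnegative variable $G(S_{rk}-S_{rl})$ has mean $2^{-d}$. With probability at least $1-2nm^2\,2^{-d}$, these off-diagonal terms sum to at most $1/2$ on every day. Both the simulated and the true covariance matrix then have eigenvalues at least $1/8$, and they differ by $O(mnd^2/q)$ in Frobenius norm. By Pinsker's inequality, their Gaussian laws differ by the same order in total variation. Summing over days, the simulated sample is within $o(1)$ of a sample generated from $C_0$.

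*The test.* Run the estimator, replacing its output by zero if it exceeds its time limit. Truncate $\hat C$ to $[-1,1]$, which cannot increase its error. From each of a large fixed number of new pairs $(A,B)$, generate a uniform point $w$ as above and an independent uniform $s$. Accept if the average of
$$\hat C(s,s-w)\cos(2\pi B/q)$$
exceeds $1/32$.

The function $\cos(2\pi\omega'(s-t))$ has norm $2^{-1/2}$, and its inner product with $C_0$ is $1/8$. On the event in (4), each term therefore has conditional mean at least
$$\frac18-\frac1{\sqrt{128}\,\sqrt2}-o(1)=\frac1{16}-o(1).$$
If instead $B$ is uniform and independent of $A$, each term has conditional mean zero. The terms are bounded and conditionally independent. With enough of them, the test accepts with probability at least $0.6$ in the first case and at most $0.1$ in the second, for all large $d$. This contradicts Condition 4. ∎
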